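# Rounds versus sensors: the sharp cost of pointwise state estimation for parametrized diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many point sensors are needed to recover, to accuracy $\varepsilon$, the solution of a diffusion equation whose coefficient depends affinely on $P$ unknown parameters. In the worst case over models of given contrast, linear methods such as PBDW need $\log^P(1/\varepsilon)$ sensors, up to constants. If the estimator is arbitrary and the sensors are placed in $r$ successive rounds, the number is of exact order $\log^{\lceil P/r\rceil-1}(1/\varepsilon)$. Thus nonlinear estimation with fixed sensors saves exactly one logarithm, and a number of sensors independent of $\varepsilon$ suffices if and only if $P$ rounds are allowed. We also give a sequential method, with constants independent of $P$, whose error is $\exp(-cM/P)$ plus the model error multiplied by a Sobolev rate in the number $M$ of sensors.

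**Keywords and phrases:** data assimilation; parametrized partial differential equations; sensor placement; adaptivity; Kolmogorov width.

## 1. Introduction

In state estimation, a physical field $u^{true}$ is reconstructed from $M$ measurements and from a best-knowledge model whose parameter $\mu\in\mathcal P\subset\mathbb R^P$ is unknown. The solutions of the model form a manifold $\mathcal M^{bk}=\{u(\mu):\mu\in\mathcal P\}$. Sensors are local and costly, and the purpose of the model is to keep their number small.

The Parametrized-Background Data-Weak (PBDW) method [15, 4] replaces $\mathcal M^{bk}$ by a linear background space. Taddei [22] adapted it to noisy point values (APBDW). He showed that it is a convex relaxation of the partial spline model, which works on the manifold itself, and noted that the relaxation may cost accuracy [22, Section 2.6.2]. A linear method must resolve a space containing an approximation of the whole manifold, although only $P$ numbers are unknown. Our goal is to find out how much of this cost is due to the relaxation, and how much to the sensors.

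We answer this question for affine diffusion models of bounded contrast. With $n=\log(1/\varepsilon)$, the worst-case number of point sensors needed for accuracy $\varepsilon$ has the following exact order (Theorem 2.1).

| Estimator | Placement | Sensors |
|---|---|---|
| linear | fixed | $n^{P}$ |
| arbitrary | fixed | $n^{P-1}$ |
| arbitrary | $r$ rounds | $n^{\lceil P/r\rceil-1}$ |
| arbitrary | $P$ or more rounds | $1$ |

For eight parameters, abandoning linearity lowers the exponent from 8 to 7, while a second round of placement lowers it to 3. We also show that the multiplicative effect of [22, Remark 3.4], in which the error is a Sobolev rate times the distance to the background space, holds for sequential sensing with the distance to the *manifold* (Theorem 5.1).

Several lines of work are related to ours. The upper bound $n^P$ follows from standard width estimates [2] and from sampling results [9]. Sensor selection for a given linear space is studied in [5]. The closest work in aim is that of Cohen, Dahmen, Mula and Nichols [6]; see also [7]. Their nonlinear estimators attain the best accuracy permitted by a given set of sensors, whereas we determine how many point sensors make that accuracy small.

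Small measurement counts are known under other hypotheses: $2P+1$ generic experiments identify a response that is analytic in both the parameter and the experiment [21], and global random functionals embed smooth manifolds stably [3]. Finite counts that depend on the model are obtained in [1]. Adaptive sampling for evolution problems appears in [18, 20], and rounds of adaptivity in sparse recovery are studied in [12]. To our knowledge, neither the lower nor the upper bounds in the last three rows of the table were known.

We borrow Christoffel sampling from [8], and its use in iterated unbiased projections from [13] and from Gruhlke, Nouy and Trunschke [11]. The convergence rates of [11] rest on Polyak–Łojasiewicz and retraction hypotheses; here the equation supplies global convergence. Our lower bound realizes a pointer-chasing problem [19] inside a diffusion equation, using laminates and neutral inclusions in the spirit of [17].

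Section 2 gives the formulation and the main theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats model error. Two technical lemmas are proved in the appendix.

## 2. Formulation

### 2.1. Preliminaries

Fix $d\ge2$, $\Omega=(0,1)^d$ and $\rho\in(0,1)$. Let $\mathcal U=H^1_0(\Omega)$, with $(v,w)=\int\nabla v\cdot\nabla w$ and norm $\|\cdot\|$. We write $\Pi_W$ for the orthogonal projection onto $W$.

A *model* consists of a compact set $\mathcal P\subset\mathbb R^P$ and functions $f,\psi_0,\dots,\psi_P\in L^\infty(\Omega)$ such that $0<\|f\|_\infty\le1$ and
$$\kappa(\mu):=1-\psi_0-\sum_{p=1}^P\mu_p\psi_p\quad\text{satisfies}\quad\|\kappa(\mu)-1\|_\infty\le\rho\qquad(\mu\in\mathcal P).$$
Up to scaling, this covers every uniformly elliptic affine coefficient. The state $u(\mu)\in\mathcal U$ solves
$$-\nabla\cdot(\kappa(\mu)\nabla u(\mu))=f.$$
We extend functions by zero outside $\Omega$. The states are then uniformly Hölder continuous on $\mathbb R^d$ [10, Theorems 8.16 and 8.29].

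Define $u_0\in\mathcal U$ and operators $B_p$ by $(u_0,w)=\int fw$ and $(B_pv,w)=\int\psi_p\nabla v\cdot\nabla w$. With $B(\mu)=B_0+\sum_p\mu_pB_p$, the equation reads
$$u(\mu)=u_0+B(\mu)u(\mu),\qquad\|B(\mu)\|\le\rho.\tag{1}$$
We put $a=(1-\rho)/2$.

For $s>0$, let $D_sv$ be the vector of forward difference quotients with step $s$. One value of $D_sv$ costs at most $d+1$ point values. We have $\|D_sv\|_{L^2}\le\|v\|$, and $D_sv\to\nabla v$ in $L^2$ as $s\to0$, uniformly on compact subsets of $\mathcal U$.

### 2.2. Sensing schemes and main statement

An *$r$-round scheme with $M$ sensors* knows the model but not $\mu$. In each round it chooses finitely many points, using earlier readings and a random seed, and receives the values of $u(\mu)$ there. It uses at most $M$ points in total and returns an estimate $u^\star$. It is *$\varepsilon$-accurate* if
$$\mathbb P\big(\|u^\star-u(\mu)\|\le\varepsilon\big)\ge3/4\qquad\text{for every }\mu\in\mathcal P.$$
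The case $r=1$ describes fixed sensors. A one-round scheme is *linear* if, for each seed, $u^\star$ is an affine function of the readings. APBDW with fixed hyper-parameters is an example.

Let $M_r(\varepsilon)$ be the least $M$ such that every model with $P$ parameters admits an $\varepsilon$-accurate $r$-round scheme with $M$ sensors. Define $M_{lin}(\varepsilon)$ in the same way for linear schemes.

**Theorem 2.1.** *Let $P,r\ge1$. For all sufficiently small $\varepsilon$,*
$$M_{lin}(\varepsilon)\asymp\log^P(1/\varepsilon),\qquad M_r(\varepsilon)\asymp\log^{\lceil P/r\rceil-1}(1/\varepsilon),$$
*with constants depending only on $P,r,d,\rho$. The lower bounds remain valid if the error is measured in $L^2(\Omega)$.*

Like the usual width estimates, the theorem concerns guarantees that are uniform over the class of models. The extremal model depends on $\varepsilon$. Except in Section 5, $c$ and $C$ denote positive constants depending only on $P,r,d,\rho$.

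### 2.3. Construction of the spaces and of the sensors

For a finite-dimensional space $Y\subset\mathcal U$, put
$$\mathcal KY=\operatorname{span}\{u_0\}+Y+B_0Y+\dots+B_PY.$$
Then $\dim\mathcal KY\le1+(P+2)\dim Y$. Comparing (1) with $u_0+B(\mu)v$ for $v\in Y$ gives
$$\operatorname{dist}(u(\mu),\mathcal KY)\le\rho\operatorname{dist}(u(\mu),Y)\qquad(\mu\in\mathcal P).\tag{2}$$

Next, let $W\subset\mathcal U$ have orthonormal basis $\zeta_1,\dots,\zeta_N$. Put $S=\sum_l|\nabla\zeta_l|^2$, and draw $x_1,\dots,x_m$ independently from the probability density $\chi=(1+S/N)/2$. For a vector field $g$, define
$$Qg=\sum_l\Big(\int_\Omega\nabla\zeta_l\cdot g\Big)\zeta_l,\qquad \widehat Qg=\frac1m\sum_{i=1}^m\sum_l\frac{\nabla\zeta_l(x_i)\cdot g(x_i)}{\chi(x_i)}\,\zeta_l .$$
Then $Q\nabla v=\Pi_Wv$ and $\|Qg\|\le\|g\|_{L^2}$. The operator $\widehat Q$ is the quasi-projection of [11].

**Lemma 2.2.** *We have $\mathbb E\|\widehat Qg-Qg\|^2\le(2N/m)\|g\|_{L^2}^2$ and $\|\widehat Qg\|\le\sqrt N\sup|g|$.*

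*Proof.* The $m$ summands are independent and have mean $Qg$. The norm of the $i$th is at most $(\sqrt S\,|g|/\chi)(x_i)$. The two claims follow from $S/\chi\le2N$ and $\chi\ge\sqrt{S/N}$. □

## 3. Error analysis: upper bounds

### 3.1. Linear schemes

Let $Z$ be spanned by the coefficients of the polynomial $\mu\mapsto\sum_{k\le n}B(\mu)^ku_0$. Then $N=\dim Z\le\binom{P+n}{P}$ and $\operatorname{dist}(u(\mu),Z)\le C\rho^n$. Choose $s$ so that $\|D_su(\mu)-\nabla u(\mu)\|_{L^2}\le\rho^n$ on $\mathcal P$.

We use [9, Corollary 1.2]. For any $N$-dimensional subspace of $L^2$ of a probability space, there are $N$ random nodes at which interpolation has mean squared error at most $4N^2+1$ times the squared best approximation error.

Apply this to $\nabla Z$ on $\Omega\times\{1,\dots,d\}$, and let $\nabla u^\star$ interpolate $D_su(\mu)$. This linear scheme uses at most $2N$ sensors and has root mean square error at most $CN\rho^n$. Taking $n=\lceil C\log(1/\varepsilon)\rceil$ and applying Chebyshev's inequality proves the upper bound for $M_{lin}$.

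### 3.2. Schemes with $r$ rounds

Put $q=\lceil P/r\rceil-1$ and $n=\lceil\log_2(1/\varepsilon)\rceil$, where $\varepsilon\le1/2$.

**Proposition 3.1.** $M_r(\varepsilon)\le Cn^q$.

The idea is to order the parameter directions by their effect on the true state. Each round, at cost $Cn^q$, resolves the next $q+1$ directions, although the scheme does not know which they are. We introduce some notation and three lemmas.

*Normalization.* The exponent $q$ is nondecreasing in $P$, so we may assume that $\psi_1,\dots,\psi_P$ are linearly independent. By John's ellipsoid theorem, a linear change of parameters gives
$$P^{-1/2}|h|\le\Big\|\sum_ph_p\psi_p\Big\|_\infty\le|h|\qquad(h\in\mathbb R^P).$$
The upper bound extends to complex $h$, and $\operatorname{diam}\mathcal P\le2\sqrt P$.

Complexify all spaces and linear maps. On $\mathcal D=\{\nu\in\mathbb C^P:\operatorname{dist}(\nu,\mathcal P)<a\}$ we have $\|B(\nu)\|\le1-a$. Hence $R(\nu)=(I-B(\nu))^{-1}$ and $u(\nu)=R(\nu)u_0$ are holomorphic there. With $J_\mu h=\sum_{p\ge1}h_pB_pu(\mu)$, subtracting two copies of (1) gives
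$$u(\nu)-u(\mu)=R(\nu)J_\mu(\nu-\mu),\qquad \tfrac12\|v\|\le\|R(\nu)v\|\le a^{-1}\|v\|.\tag{3}$$

From now on $\mu$ is the true parameter, $u=u(\mu)$ and $J=J_\mu$. Let $\sigma_1\ge\dots\ge\sigma_P$ be the singular values of $J$, and put $\sigma_i=0$ for $i>P$. Let $E_j\subset\mathbb R^P$ be the span of the first $\min(j,P)$ right singular vectors, and let $\bar\sigma_i=\max(\sigma_i,\varepsilon)$. These objects are used only in the analysis.

*One round.* Let $\bar N=Cn^q$ be the a priori bound, obtained below, on the dimensions of the spaces used. Let $\mathcal G$ be $D_s$ composed with a mollifier. It is bounded from $\mathcal U$ to $C(\overline\Omega)^d$, and $\|\mathcal Gv\|_{L^2}\le\|v\|$. By compactness and equicontinuity, we can choose first $s$ and then the mollifier so that, for all $\nu,\nu'\in\mathcal P$ and $h\in\mathbb R^P$,
$$\|(\mathcal G-\nabla)R(\nu)J_{\nu'}h\|_{L^2}\le\frac{\varepsilon|h|}8,\qquad \sup|(\mathcal G-D_s)u(\nu)|\le\frac{\varepsilon}{\sqrt{\bar N}}.\tag{4}$$

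Given a space $W$ of dimension $N\le\bar N$, a round draws points as in Section 2.3 and measures $D_su$ there. It then forms
$$L=\widehat Q\mathcal G,\qquad \mathcal C=\{\nu\in\mathcal P:\|Lu(\nu)-\widehat QD_su\|\le\varepsilon\}.$$
By (4) and Lemma 2.2, we always have $\mu\in\mathcal C$. Call the round *successful* if
$$\|Lw-Q\mathcal Gw\|\le\|w\|/8\quad\text{for all }w=R(\nu)Jh,\ \nu\in\mathcal D,\ h\in\mathbb C^P.\tag{5}$$

**Lemma 3.2.** *With $m=\lceil CN\rceil$, a round is successful with probability at least $1-1/(4r)$.*

*Proof.* Put $A=(\widehat Q-Q)\mathcal G$. Since $B(\nu)^k$ is a polynomial of degree at most $k$ in $\nu$, all vectors $B(\nu)^kJh$ lie in one space $T_k$ of dimension at most $P\binom{P+k}{P}$. Lemma 2.2, applied to an orthonormal basis of $T_k$, gives $\mathbb E\|A|_{T_k}\|^2\le2N\dim T_k/m$. Summing the Neumann series,
$$\mathbb E\sup_{\nu\in\mathcal D,\ \|Jh\|\le1}\|AR(\nu)Jh\|\le\sum_{k\ge0}(1-a)^k\sqrt{2N\dim T_k/m}\le C\sqrt{N/m}.$$
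Markov's inequality and (3) conclude the proof. □

For $j\ge0$, we say that a pair $(L,\mathcal C)$ with $\mu\in\mathcal C$ *resolves $j$ directions* if the following hold, with a constant $C_0=C_0(P,\rho)$ fixed by the next proof.

- **(a)** $\|L(u(\nu)-u)\|\le2\|u(\nu)-u\|$ on $\mathcal D$, and $\|L(u(\nu)-u)\|\le2\varepsilon$ on $\mathcal C$.
- **(b)** If $j\ge1$ and $\sigma_j\ge\varepsilon$, then $\|LR(\mu)Jh\|\ge\|Jh\|/4$ for $h\in E_j$.
- **(c)** $\|u(\nu)-u\|\le C_0\bar\sigma_{j+1}$ on $\mathcal C$.

We take $C_0\ge2\sqrt P/a$, so that $(0,\mathcal P)$ resolves $0$ directions by (3).

**Lemma 3.3.** *Suppose that $j\ge1$ and $\operatorname{dist}(u,Y)\le C_1\bar\sigma_j$. There is $k=k(C_1,\rho)$ such that a successful round with $W=\mathcal K^{2k}Y$ resolves $j$ directions. The constant $C_0$ does not depend on $C_1$.*

*Proof.* Property (a) follows from (3), (5) and the definition of $\mathcal C$.

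Let $i$ be the largest index at most $j$ with $\sigma_i\ge\varepsilon$, or $i=0$ if there is none. Then $\sigma_{i+1}\le\bar\sigma_{j+1}$, and $\bar\sigma_j|h|\le\|Jh\|$ for $h\in E_i$. By (2), some $v\in\mathcal K^kY$ satisfies $\|u-v\|\le C_1\rho^k\bar\sigma_j$.

Let $h\in E_i$, $\nu\in\mathcal P$ and $w=R(\nu)Jh$. The vector $\sum_{l<k}B(\nu)^l\sum_ph_pB_pv$ belongs to $W$. Therefore, for $k$ large,
$$\operatorname{dist}(w,W)\le\frac{\rho^k\|Jh\|+|h|\,\|u-v\|}{1-\rho}\le\frac{(1+C_1)\rho^k}{1-\rho}\|Jh\|\le\frac{\|w\|}8 .$$
By (4), $\|Q\mathcal Gw-\Pi_Ww\|\le\varepsilon|h|/8\le\|w\|/4$. Together with (5), this gives $\|Lw-w\|\le\|w\|/2$. Hence
$$\|LR(\nu)Jh\|\ge\|Jh\|/4\qquad(h\in E_i,\ \nu\in\mathcal P),\tag{6}$$
which proves (b).

For $\nu\in\mathcal C$, write $\nu-\mu=h+h'$ with $h\in E_i$ and $h'\perp E_i$. Then $\|Jh'\|\le2\sqrt P\,\bar\sigma_{j+1}$, while (5) and (6) give
$$2\varepsilon\ge\|LR(\nu)J(h+h')\|\ge\tfrac14\|Jh\|-2a^{-1}\|Jh'\|.$$
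Property (c) now follows from (3). □

The next lemma is the central step.

**Lemma 3.4.** *Let $0\le j<P$. From the model and a pair $(L,\mathcal C)$ as above, one can construct a space $Y$ with $\dim Y\le Cn^q$. If the pair resolves $j$ directions, then*
$$\operatorname{dist}(u,Y)\le C\bar\sigma_{j+q+1}.$$

The proof is in Appendix A.1. After rescaling, the data confine the parameter to a neighborhood of an analytic graph of dimension $P-j$ with uniformly bounded geometry. All but $q$ directions along this graph have little effect on the state, so Taylor expansions on boundedly many $q$-dimensional slices suffice.

*Proof of Proposition 3.1.* Start from $(0,\mathcal P)$ and $j=0$. Construct $Y$ by Lemma 3.4, run the round of Lemma 3.3, and replace $j$ by $j+q+1$. Repeat until $j\ge P$, which takes $\lceil P/(q+1)\rceil\le r$ rounds.

Each $W$ has dimension at most $Cn^q$, whatever the choice of $\mathcal G$ and the outcome of earlier rounds. This fixes $\bar N$ and bounds the number of sensors. By Lemma 3.2, applied conditionally on the past, all rounds succeed with probability at least $3/4$. In that case the final pair resolves $j\ge P$ directions, and $u^\star=u(\nu)$ has error at most $C_0\varepsilon$ for any $\nu\in\mathcal C$. Replace $\varepsilon$ by $\varepsilon/C_0$. □

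## 4. Lower bounds

In this section $q,r,n\ge1$ are arbitrary, constants may depend on $q$, and $\Lambda=\{0,1/n,\dots,1\}^q$. The parameter is
$$\mu=(\mu^1,\dots,\mu^r,b)\in\mathcal P=[0,1]^{rq+1},\qquad \mu^i\in[0,1]^q.$$
A *grid parameter* is an element of $\Lambda^r\times\{0,1\}$.

### 4.1. A model that reveals its parameters one group at a time

**Proposition 4.1.** *There are a model and disjoint slabs $\Omega_\lambda\subset\Omega$, indexed by $\lambda\in\Lambda^r$, with subslabs $\Omega'_\lambda\subset\Omega_\lambda$, such that the following hold for grid parameters.*

1. *The state vanishes outside the closures of the slabs.*
2. *If $i\le r$ is the first index with $\mu^i\ne\lambda^i$, then $u(\mu)|_{\Omega_\lambda}$ depends only on $\mu^1,\dots,\mu^i$, and $u(\mu)=0$ on $\Omega'_\lambda$.*
3. *Both $u(\lambda,0)$ and $u(\lambda,0)-u(\lambda,1)$ have $L^2(\Omega'_\lambda)$ norm at least $C_*^{-n}$, where $C_*>1$ does not depend on $n$.*

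We use a layered medium. Let $\varphi=\prod_{i=2}^d\sin(\pi kx_i)$ and $\omega=\pi k\sqrt{d-1}$, with $k$ a positive integer, and put $t=\omega x_1$. If $\kappa=\kappa(t)$ and $f=\omega^2g(t)\varphi$, then $u=v(t)\varphi$ solves the boundary value problem provided that $v(0)=v(\omega)=0$ and
$$v'=w/\kappa,\qquad w'=\kappa v-g.\tag{7}$$
Write $X=(v,w)$. The transfer matrix of (7) over an interval of length $\theta\le1$ is $I+O(\theta)$. For constant $\kappa$ it equals
$$\begin{pmatrix}\cosh\theta&\kappa^{-1}\sinh\theta\\ \kappa\sinh\theta&\cosh\theta\end{pmatrix}.\tag{8}$$

Three lemmas prepare the proof. The first is proved in Appendix A.2.

**Lemma 4.2.** *There are $I\le C^n$ affine functions $\kappa_i:[0,1]^q\to[1-\rho,1+\rho]$ such that every $\xi:\Lambda\to\mathbb R$ can be written on $\Lambda$ as $\sum_i\alpha_i/\kappa_i$, with $\alpha$ linear in $\xi$ and $\sum_i|\alpha_i|\le C^n\max|\xi|$.*

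**Lemma 4.3 (switches).** *Let $1\le j\le r$, $\theta\in(0,1]$ and $\lambda^1,\dots,\lambda^{j-1}\in\Lambda$. There is a coefficient on $[0,\theta]$, affine in $(\mu^1,\dots,\mu^j)$ and with values in $[1-\rho,1+\rho]$, with the following property. For every target $\xi:\Lambda\to\mathbb R^2$ there is a source $g$, independent of $\mu$, with*
$$\|g\|_\infty\le(2^n/\theta)^C\max|\xi|,$$
*such that for grid parameters the solution of (7) with $X(0)=0$ satisfies:*

1. *If $\mu^i=\lambda^i$ for all $i<j$, then $X(\theta)=\xi(\mu^j)$.*
2. *If the first mismatch occurs at $i<j$, then $X(\theta)=0$, and the whole trajectory depends only on $\mu^1,\dots,\mu^i$.*

*Proof.* We use induction on $j$. Say that $\mu$ *matches* if $\mu^i=\lambda^i$ for all $i<j$.

We first construct a *gate* of any length $\delta\le1$ with any output $z\in\mathbb R^2$. Started from $0$, it ends at $z$ if $\mu$ matches, and otherwise it has property 2. Its coefficient does not depend on $z$ or on $\mu^j$, and its source is bounded by $(2^n/\delta)^C|z|$.

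- For $j=1$, take $\kappa=1$ and $g=v-v''$, where $v$ is the cubic with Cauchy data $0$ and $z$ at the two ends.
- For $j>1$, take the switch of level $j-1$ with target $z\mathbf 1_{\{\lambda^{j-1}\}}$. If the first mismatch is at $j-1$, the trajectory depends only on $\mu^1,\dots,\mu^{j-1}$ because the coefficient does.

Let $A=I+O(\delta)$ be the transfer matrix of the gate for matching $\mu$. A *block* with index $i$ and weight $\alpha$ consists of three intervals of length $\delta$:

- a gate with output $(0,\alpha/\sinh\delta)$;
- a source-free layer with coefficient $\kappa_i(\mu^j)$;
- a gate with output $-A(0,\alpha\coth\delta)$.

For matching $\mu$, formula (8) shows that the block carries $0$ to $A(\alpha/\kappa_i(\mu^j),0)$.

Now place $I$ blocks with weights $\alpha_1,\dots,\alpha_I$, then a source-free layer with $\kappa=1$ of length $\ell=\theta-6I\delta\ge\theta/2$, then $I$ blocks with weights $\beta_1,\dots,\beta_I$. For matching $\mu$, superposition gives
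$$X(\theta)=\sum_i\frac{\alpha_i}{\kappa_i(\mu^j)}\binom{\cosh\ell}{\sinh\ell}+\sum_i\frac{\beta_i}{\kappa_i(\mu^j)}\binom10+O(I\delta)\,(\|\alpha\|_1+\|\beta\|_1).$$
View this as a linear map of $(\alpha,\beta)\in\ell^1$ into $\ell^\infty(\Lambda;\mathbb R^2)$. By Lemma 4.2, its main part has a right inverse of norm at most $C^n/\theta$. Choose $\delta=\theta C_2^{-n}$ with $C_2$ large. A Neumann series then gives the full map a right inverse of norm at most $2C^n/\theta$.

This proves property 1, with a source bounded by $(2^n/\delta)^C\,C^n(\theta\delta)^{-1}\max|\xi|$, which has the required form. If $\mu$ does not match, each gate is entered and left with $X=0$, and $X$ vanishes between the gates. This proves property 2. □

**Lemma 4.4 (neutral layer).** *There are a continuous $\tilde\kappa:[0,1]\to[1-\rho,1+\rho]$ and $z_0,z_1\in\mathbb R^2$, depending only on $\rho$, with the following property. The source-free solutions of (7) starting from $z_0$, with coefficients $1$ and $\tilde\kappa$, both end at $z_1$, and their first components satisfy $v\not\equiv0$ and $v\not\equiv\tilde v$.*

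*Proof.* Take $v=\cosh(t_0+t)$ and $w=\sinh(t_0+t)$. Put $\gamma(t)=\tanh(t_0+1-t)$ and
$$\tilde v(t)=v(0)\exp\int_0^t\gamma,\qquad\tilde w(t)=w(0)\exp\int_0^t\frac1\gamma,\qquad\tilde\kappa=\frac{\tilde w}{\gamma\tilde v}.$$
Then $\tilde v'=\tilde w/\tilde\kappa$ and $\tilde w'=\tilde\kappa\tilde v$. The logarithmic derivatives of $\tilde v$ and $\tilde w$ are the reflections of those of $v$ and $w$. So the final values agree, while $\tilde v\not\equiv v$. Finally, $\tilde\kappa\to1$ uniformly as $t_0\to\infty$. □

*Proof of Proposition 4.1.* For each $\lambda\in\Lambda^r$, form a cell of three unit intervals.

- The first is the level-$r$ switch for $\lambda^1,\dots,\lambda^{r-1}$, with target $z_0\mathbf 1_{\{\lambda^r\}}$.
- The second has coefficient $1+b(\tilde\kappa-1)$ and no source.
- The third is the same switch with target $-A_\lambda z_1\mathbf 1_{\{\lambda^r\}}$, where $A_\lambda$ is its transfer matrix at $(\mu^1,\dots,\mu^r)=\lambda$.

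For every grid parameter, a trajectory that enters the cell at $0$ leaves it at $0$. On the middle interval, its first component is $v$ or $\tilde v$, according to $b$, if $(\mu^1,\dots,\mu^r)=\lambda$. Otherwise it vanishes there.

Choose the least $k$ with $\omega\ge3|\Lambda|^r$. Concatenate the cells, and put $\kappa=1$, $g=0$ on the rest of $[0,\omega]$. The solution of (7) with $X(0)=0$ then satisfies both boundary conditions, so it gives the state.

Let $\Omega_\lambda$ and $\Omega'_\lambda$ correspond to the cell and to its middle interval. Properties 1 and 2 follow from Lemma 4.3. Normalizing $f$ divides the states by at most $\omega^2\|g\|_\infty\le C^n$. Before this division, both norms in property 3 are at least $c\,\omega^{-1/2}$. □

### 4.2. Proof of the lower bounds in Theorem 2.1

Let $n$ be the largest integer with $C_*^{-n}>2\varepsilon$, so that $n\asymp\log(1/\varepsilon)$. All errors below are in $L^2(\Omega)$, whose norm is at most $\|\cdot\|$.

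*Schemes with $r$ rounds.* Put $q=\lceil P/r\rceil-1=\lfloor(P-1)/r\rfloor$. If $q=0$, the claim is only that one sensor is needed, which holds for any model with two distinct states. Otherwise $rq+1\le P$, and we use Proposition 4.1 with the remaining $\psi_p$ equal to zero.

Draw a uniform grid parameter and fix the seed. We strengthen the scheme by letting each sensor return the state on the whole slab that contains it. Let $F_t$ be the event that, for every $i\le t$, no slab queried in round $i$ has an index beginning with $(\mu^1,\dots,\mu^i)$. Let $F_0$ be the sure event.

We claim that $F_t$, and on $F_t$ all readings of the first $t$ rounds, are determined by $\mu^1,\dots,\mu^t$. Assume this for $t-1$. On $F_{t-1}$, the $m_t$ slabs queried in round $t$ are determined by $\mu^1,\dots,\mu^{t-1}$. On $F_t$, each of them has a mismatch at an index at most $t$. Property 2 then proves the claim for $t$.

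Since $\mu^t$ is uniform and independent of $\mu^1,\dots,\mu^{t-1}$,
$$\mathbb P(F_{t-1}\setminus F_t)\le\frac{\mathbb E[m_t\mathbf 1_{F_{t-1}}]}{|\Lambda|},\qquad\text{hence}\qquad\mathbb P(F_r)\ge1-\frac M{|\Lambda|}.$$
On $F_r$ the output does not depend on $b$, while the two possible states are more than $2\varepsilon$ apart. The failure probability is therefore at least $\frac12(1-M/|\Lambda|)$. Averaging over the seed, $\varepsilon$-accuracy forces $M\ge\frac12(n+1)^q$.

*Linear schemes.* Apply Proposition 4.1 with $r=1$ and $q=P$, and freeze $b=0$. Restricted to $\bigcup_\lambda\Omega'_\lambda$, the $(n+1)^P$ grid states are orthogonal and have norm greater than $2\varepsilon$.

For some seed, at least three quarters of them are within $\varepsilon$ of one space of dimension at most $M+1$. After normalization, each of these has a projection onto that space of squared norm at least $3/4$. Bessel's inequality gives $M+1\ge\frac9{16}(n+1)^P$. This completes the proof of Theorem 2.1. □

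**Remark 4.5.** The $r$-round lower bound is a consequence of locality alone. It holds for sensors that return the entire field on a ball of diameter $c\log^{-rq}(1/\varepsilon)$, since such a ball meets at most two slabs.

## 5. Model adaptation in the presence of model error

The constants in Theorem 2.1 depend on $P$, and the state was assumed to lie on the manifold. With more rounds, a simpler method removes both restrictions.

Let $\tau>\max(1,d/2)$, and let $u^{true}\in\mathcal U$ have finite model error
$$\varepsilon_{mod}=\inf_{\mu\in\mathcal P}\|u^{true}-u(\mu)\|_{H^\tau(\Omega)}.$$
The states themselves need not belong to $H^\tau$. The readings are values of a fixed measurable function $y$ with $|y-u^{true}|\le\delta$ on $\Omega$. For a step $s>0$, put
$$\delta_s=\|D_su^{true}-\nabla u^{true}\|_{L^2}+2\sqrt d\,\delta/s.$$

**Theorem 5.1.** *There are $c,C>0$, depending only on $d,\rho,\tau$, with the following property. For every model, every $s>0$ and every $M\ge CP$, a sequential scheme with $M$ sensors, which uses neither $\varepsilon_{mod}$ nor $\delta$, returns $u^\star$ and $u^{\star\star}$ such that*
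$$\big(\mathbb E\|u^{true}-u^\star\|^2\big)^{1/2}\le C\mathcal E,\qquad\big(\mathbb E\|u^{true}-u^{\star\star}\|_{L^2}^2\big)^{1/2}\le CM^{-1/d}\mathcal E+\delta,$$
*where*
$$\mathcal E=\exp(-cM/P)+(P/M)^{(\tau-1)/d}\,\varepsilon_{mod}+\delta_s.$$

*Proof.* Write $u=u^{true}=u(\mu)+\eta$ with $\eta\in H^\tau\cap\mathcal U$, and put $\alpha=(\tau-1)/d$. There are spaces $V_k\subset\mathcal U$, independent of $\eta$, with $\dim V_k\le k$ and
$$\operatorname{dist}(\eta,V_k)\le C(k+1)^{-\alpha}\|\eta\|_{H^\tau}.$$
For instance, take tensor spline spaces and project them $H^1$-orthogonally onto $\mathcal U$.

Fix $T\ge1$, define $\vartheta\in(0,1)$ by $\vartheta^\alpha=1-a/2$, and put $k_t=\lfloor T\vartheta^{T-t}\rfloor$. Starting from $v_0=0$, round $t=1,\dots,T$ sets
$$Z_t=\mathcal K\big(\operatorname{span}\{v_{t-1}\}+V_{k_t}\big),\qquad v_t=v_{t-1}+\widehat Q_t(D_sy-\nabla v_{t-1}),$$
where $\widehat Q_t$ is the quasi-projection onto $Z_t$ with $\lceil2a^{-2}\dim Z_t\rceil$ fresh points. Since $\sum_t(k_t+1)\le CT$, these rounds use at most $CPT$ sensors.

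Let $\eta_t=\Pi_{V_{k_t}}\eta$. The vector $\eta_t+u_0+B(\mu)(v_{t-1}-\eta_t)$ belongs to $Z_t$. By (1), it differs from $u$ by
$$B(\mu)(u-v_{t-1})+(I-B(\mu))(\eta-\eta_t).$$
Hence $\operatorname{dist}(u,Z_t)\le\rho\|u-v_{t-1}\|+2\|\eta-\eta_t\|$. Since $v_{t-1}\in Z_t$, we also have
$$u-v_t=(u-\Pi_{Z_t}u)-Q_t(D_sy-\nabla u)-(\widehat Q_t-Q_t)(D_sy-\nabla v_{t-1}).$$

Let $\Delta_t=(\mathbb E\|u-v_t\|^2)^{1/2}$. We have $\|D_sy-\nabla u\|_{L^2}\le\delta_s$ and $\rho+a=1-a$. So Lemma 2.2, applied conditionally on the past, yields
$$\Delta_t\le(1-a)\Delta_{t-1}+CT^{-\alpha}(1-a/2)^{-(T-t)}\|\eta\|_{H^\tau}+2\delta_s .$$
Summing from $\Delta_0\le C(1+\|\eta\|_{H^\tau})$ gives
$$\Delta_T\le C\big((1-a)^T+T^{-\alpha}\|\eta\|_{H^\tau}+\delta_s\big).$$
Take $T=\lfloor cM/P\rfloor$, so that at most $M/2$ sensors are used, and put $u^\star=v_T$. The infimum over $\mu$ proves the first estimate.

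For the second we use stratified sampling, as in randomized Sobolev approximation [16]. Divide $\Omega$ into $\lfloor(M/2)^{1/d}\rfloor^d$ equal cubes, and draw a uniform point $x_\Box$ in each cube $\Box$. Put $u^{\star\star}=v_T+(y-v_T)(x_\Box)$ on $\Box$. For $w=u-v_T$, with mean $\bar w$ on $\Box$, Poincaré's inequality gives
$$\mathbb E_{x_\Box}\int_\Box|w-w(x_\Box)|^2=2\int_\Box|w-\bar w|^2\le CM^{-2/d}\int_\Box|\nabla w|^2.$$
Sum over the cubes and add the reading error $\delta$. □

**Remark 5.2.** For exact readings, $\delta_s\to0$ as $s\to0$, uniformly over the states of a given model with bounded $\varepsilon_{mod}$. The $L^2$ bound then becomes
$$C\exp(-cM/P)+CP^{(\tau-1)/d}M^{-\tau/d}\,\varepsilon_{mod}.$$
The rate $M^{-\tau/d}$ is that of [22, Remark 3.4]. Here it multiplies the distance to the manifold, and no stability constant of a background space appears. On the manifold, $CP\log(1/\varepsilon)$ sensors suffice.

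## 6. Conclusions

For affine diffusion models observed pointwise, the relaxation behind PBDW costs exactly one factor $\log(1/\varepsilon)$ in the worst-case number of sensors. The remaining factor $\log^{P-1}(1/\varepsilon)$ comes from placing the sensors before seeing any data. No estimator can remove it, while $r$ rounds of placement reduce it to $\log^{\lceil P/r\rceil-1}(1/\varepsilon)$.

Three questions remain open. Our schemes are randomized, and we do not know the deterministic tradeoff. We have not determined the dependence on $P$ of the constants in Theorem 2.1. Finally, the schemes use difference quotients, which amplify noise, and we do not claim that the dependence on $\delta$ in Theorem 5.1 is optimal.

## Appendix A. Proofs of the technical lemmas

### A.1. Proof of Lemma 3.4

Let $\theta\in(0,1)$ be a small constant, fixed at the end. Until then, $c$ and $C$ do not depend on $\theta$. Put
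$$e=\max\{\varepsilon,\operatorname{diam}u(\mathcal C)\}\le C.$$

*Step 1: a net of bounded size.* Let $\mathcal N\subset\mathcal C$ be a maximal $\theta$-separated set for the metric
$$|\nu-\nu'|+\|u(\nu)-u(\nu')\|/e.$$
Since $\mu\in\mathcal C$, (3) shows that the vectors $(\nu-\mu,\,J(\nu-\mu)/e)$, $\nu\in\mathcal C$, lie in a ball of radius $C$ in a space of dimension at most $2P$. By (3) and the bound $\|R(\nu)-R(\nu')\|\le a^{-2}|\nu-\nu'|$, the metric is at most $C$ times the distance between these vectors. Hence $|\mathcal N|\le(C/\theta)^{2P}$.

*Step 2: the space $Y$.* For $\nu_0\in\mathcal N$, define
$$|h|_*^2=|h|^2+\|J_{\nu_0}h\|^2/e^2,\qquad U(h)=\frac{u(\nu_0+h)-u(\nu_0)}e,\qquad F=LU.$$
Take a singular value decomposition of $DF(0):(\mathbb R^P,|\cdot|_*)\to\mathcal U$. Suppose that its rank is at least $j$. Let $\ell:\mathcal U\to\mathbb R^j$ give the coordinates along the first $j$ left singular vectors. Let $\pi:\mathbb R^P\to\mathbb R^{P-j}$ give those along the last $P-j$ right singular vectors. Then $\Phi=(\ell F,\pi)$ is invertible near $0$, and
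$$G(\xi,y)=U(\Phi^{-1}(\xi,y))$$
is holomorphic near $0\in\mathbb C^j\times\mathbb C^{P-j}$, with real Taylor coefficients.

Retain the Taylor coefficients of $G(0,\cdot)$ at $0$ that belong to monomials of degree at most $n$ involving at most $q$ variables. If the rank is less than $j$, retain none. Let $Y$ be spanned by all retained coefficients and all $u(\nu_0)$, $\nu_0\in\mathcal N$. Then
$$\dim Y\le|\mathcal N|\big(1+2^P(n+1)^q\big).$$
The construction does not use $\mu$.

*Step 3: uniform size of the chart.* Assume now (a)–(c), so that $e\le C\bar\sigma_{j+1}$. Choose $\nu_0\in\mathcal N$ within distance $\theta$ of $\mu$, and put
$$h_0=\mu-\nu_0,\qquad\delta=\bar\sigma_{j+q+1}/e.$$
By (3), $|h_0|_*\le2\theta$.

If $\delta\ge\theta$, then $\|u-u(\nu_0)\|\le\theta e\le\bar\sigma_{j+q+1}$, and we are done. So let $\delta<\theta$. Then $\varepsilon<\theta e\le C\theta\bar\sigma_{j+1}$. For small $\theta$ this implies $\sigma_{j+1}>\varepsilon$ and $\sigma_{j+1}\ge ce$.

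On the complex ball $|h|_*<a$, (3) gives $\|U\|\le1$, and (a) gives $\|F\|\le6$. Cauchy's estimates yield
$$\|DF(h_0)-DF(0)\|\le C\theta,\qquad\text{where } DF(h_0)h=LR(\mu)Jh/e.\tag{9}$$
For $h\in E_j$ we have $|h|\le C\|Jh\|/e$ and $\|J_{\nu_0}h\|\le\|Jh\|+\theta e|h|$. By (b),
$$|h|_*\le C\|Jh\|/e\le C\|DF(h_0)h\|\qquad(h\in E_j).$$
So, by (9), the first $j$ singular values of $DF(0)$ are at least $c$ when $\theta$ is small. Thus $\Phi$ is defined and $\|D\Phi(0)^{-1}\|\le C$.

Since $\Phi$ is bounded and holomorphic on a ball of fixed radius, the inverse function theorem applies with uniform constants. There are $c_1,c_2>0$, independent of $\theta$, such that $G$ is holomorphic and bounded by $1$ on the polydisc of radius $c_1$, and $U=G\circ\Phi$ for $|h|_*\le c_2$.

*Step 4: moving to a slice.* Let $H=E_{j+q}^\perp\subset\mathbb R^P$. For $h\in H$ we have $\|Jh\|\le\delta e|h|$. For $|h|<a$, (3) and (a) therefore give
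$$\|U(h_0+h)-U(h_0)\|+\|F(h_0+h)-F(h_0)\|\le C\delta|h|,\qquad\|F(h_0)\|\le2\varepsilon/e\le2\delta.\tag{10}$$
By (9) and (10), $\|DF(0)h\|\le C\theta|h|_*$ on $H$. Since $|h|_*\le C(\|DF(0)h\|+|\pi h|)$, we obtain $|h|_*\le C|\pi h|$ on $H$ for small $\theta$.

Suppose that $j+q<P$. Then $\pi H$ has codimension $q$ in $\mathbb R^{P-j}$. By the Cauchy–Binet formula, a matrix whose columns are an orthonormal basis of $\pi H$ has a maximal minor of modulus at least $2^{-P/2}$. The corresponding square submatrix has all singular values at most $1$, so its inverse has norm at most $2^{P/2}$. We can thus cancel the corresponding coordinates of $\pi h_0$: there is $h\in H$ with $|h|_*\le C\theta$ such that $\pi(h_0+h)$ has at most $q$ nonzero entries. If $j+q\ge P$, the same holds with $h=0$.

Put $(\xi,y)=\Phi(h_0+h)$. Then $|y|\le C\theta$, and $|\xi|\le C\delta\le C\theta$ by (10). Fix $\theta$ so small that all the preceding requirements hold, that $|h_0+h|_*\le c_2$, and that $|\xi|,|y|\le c_1/2$. Then (10) and Cauchy's estimates give
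$$\|U(h_0)-G(0,y)\|\le\|U(h_0)-U(h_0+h)\|+\|G(\xi,y)-G(0,y)\|\le C\delta.$$

The function $z\mapsto G(0,zy)$ is holomorphic and bounded by $1$ for $|z|<2$. Hence $G(0,y)$ is within $2^{-n}\le\varepsilon$ of its Taylor polynomial of degree $n$. The value of this polynomial belongs to $Y$, because $y$ has at most $q$ nonzero entries. Since $u=u(\nu_0)+eU(h_0)$,
$$\operatorname{dist}(u,Y)\le Ce\delta+e\varepsilon\le C\bar\sigma_{j+q+1}.\qquad\square$$

### A.2. Proof of Lemma 4.2

For the nodes $\{0,1/K,\dots,1\}$, the absolute values of the coefficients of all Lagrange basis polynomials sum to at most
$$\sum_{i=0}^K\frac{(2K)^K}{i!\,(K-i)!}=\frac{(4K)^K}{K!}\le11^K.$$
For the $q$-fold tensor grid the bound is $11^{qK}$.

Let $\max|\xi|\le1$ and put $k=qn$. The tensor interpolant $\sum_\gamma c_\gamma\mu^\gamma$ of $\xi$ on $\Lambda$ has total degree at most $k$, and $\sum|c_\gamma|\le11^k$.

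Take $K=2k$. Let $s_1,\dots,s_I$ be the points of $\{0,1/K,\dots,1\}^q$, with Lagrange polynomials $\sum_\gamma l_{i,\gamma}s^\gamma$. Polynomial reproduction gives $\sum_il_{i,\gamma}s_i^\beta=\mathbf 1_{\beta=\gamma}$ for $|\beta|\le K$. For $0<\vartheta\le\min(\rho,\frac12)/q$, put
$$\kappa_i(\mu)=1-\vartheta\,s_i\cdot\mu,\qquad\alpha_i=\sum_\gamma c_\gamma\,\vartheta^{-|\gamma|}\frac{\gamma!}{|\gamma|!}\,l_{i,\gamma}.$$
Then $\sum_i|\alpha_i|\le11^{k+qK}\vartheta^{-k}$.

Expand $\sum_i\alpha_i/\kappa_i(\mu)$ in a geometric series. The terms of degree at most $K$ add up exactly to the interpolant of $\xi$. On $[0,1]^q$, the remaining terms are bounded by
$$(q\vartheta)^K\sum_i|\alpha_i|\le\big(11^{1+2q}q^2\vartheta\big)^k\le\tfrac12,$$
once $\vartheta=\vartheta(q,\rho)$ is small enough. Apply the same linear construction to the residual on $\Lambda$, and iterate. The resulting series gives an exact representation with $\sum|\alpha_i|\le2\cdot11^{k+qK}\vartheta^{-k}\le C^n$. □
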